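# Quasi-Polynomial Local Complexity of the Extrapolated Sequential Linear-Quadratic Method for Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tanikawa, Mukai and Xu proved local convergence of the Sequential Quadratic-Quadratic Method (SQQM) for zero-sum differential games. The cheaper Sequential Linear-Quadratic Method (SLQM) omits the second derivatives of the dynamics. We ask how far their result extends to the SLQM when each player may form arbitrary linear combinations of all of that player's past corrections. We assume that, at the solution, both the game and the SLQM subproblem are strongly convex-concave with modulus one, and that the omitted terms have norm at most $\kappa$. We prove that the worst-case number of subproblems needed to halve a small error is $\kappa^{\Theta(\log\kappa)}$ as $\kappa\to\infty$. If the players must use the same coefficients, the number is $e^{\pi\kappa/2+O(\log\kappa)}$. The lower bounds come from smooth games with $O(\log\kappa)$ states and controls, which the SQQM solves in one step.

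**Keywords:** differential games, saddle points, extrapolation, lower bounds.

## 1 Introduction

Mukai et al. proposed two iterative methods for computing a saddle point of a nonlinear zero-sum differential game. The SLQM [7] expands the payoff to second order and the dynamics to first order, and solves the resulting linear-quadratic game. The SQQM [8] also adds to the payoff the second-order terms of the dynamics, weighted by the adjoint function. Tanikawa, Mukai and Xu [10] proved that the SQQM converges locally at a linear rate, and at a quadratic rate under stronger conditions. They also reported that it is much faster than the SLQM in experiments.

A natural way to improve their linear convergence theorem would be to dispense with the second derivatives of the dynamics, and to compensate by step sizes, momentum or Anderson acceleration. Such devices are effective in optimal control [5]. With one player, and with $\kappa$ as in the abstract, the relevant spectrum lies in $[1/(1+\kappa),1+\kappa]$. Chebyshev acceleration then halves the error in the energy norm in $O(\kappa)$ steps.

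The purpose of this paper is to find the cost of this improvement for two players, when the game and the SLQM subproblem are both strongly convex-concave at the solution. We obtain three results.

- No linear extrapolation of SLQM corrections has a worst-case cost polynomial in $\kappa$. This holds even if the players use separate coefficients chosen with full knowledge of the game. The lower bound is $\kappa^{\Omega(\log\kappa)}$ (Theorem 4.1).
- An extrapolation with separate coefficients, depending only on $\kappa$, converges locally with $\kappa^{O(\log\kappa)}$ subproblems per halving of the error (Theorem 4.2).
- With common coefficients, the optimal cost is $e^{\pi\kappa/2+O(\log\kappa)}$ (Theorem 4.3).

The closest earlier work is that of Shugart and Altschuler [9], who compare common and separate coefficients for gradient methods. For strongly convex-concave quadratic problems they prove a gap of a constant factor, $3\sqrt3/4$. They ask about larger gaps and about methods that use higher-order information. For SLQM corrections, our results give a gap between exponential and quasi-polynomial cost.

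Earlier lower bounds for gradient methods with separate coefficients [6, 13] are polynomial in the condition numbers. Polynomial upper bounds are known for inexact models when one may modify the subproblem by a proximal term [3]. Our lower bounds concern extrapolation of the unmodified subproblem.

The use of conformal maps for common coefficients is classical [4] and was brought to games in [1]. Theorem 4.3 applies this technique, and its constant $\pi/2$ is the one known for analytic continuation along a channel [11]. Theorems 4.1 and 4.2 are the main contribution. They involve polynomials in two noncommuting operators, which cannot be analyzed from a spectrum alone.

In Section 2, we formulate the problem and the class of methods. Section 3 contains preliminary results, and the theorems are proved in Section 4.

## 2 Problem formulation and the extrapolated SLQM

We consider the game
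$$\min_{u^B}\max_{u^R}\Big\{J(u)=\int_{t_0}^{t_f}g(x,u)\,dt+g_f(x(t_f))\ \Big|\ \dot x=f(x,u),\ x(t_0)=x_0\Big\},$$
where $f,g,g_f$ are of class $C^2$ and $u=(u^B,u^R)$ is continuous. Let $u^*$ be a control whose trajectory exists on $[t_0,t_f]$ and which satisfies $\nabla J(u^*)=0$.

We write $\|\cdot\|$ for the $L^2$ norm and for Hilbert space operator norms, and $\|u\|_\infty=\sup_t|u(t)|$. The projections onto the Blue and Red controls are $P_B$ and $P_R$, and $S=P_B-P_R$. The letter $C$ denotes absolute constants. As in [10], we make the following assumption.

**Assumption 1** $f_{u^Bu^R}\equiv0$ and $g_{u^Bu^R}\equiv0$.

For a control $u$ and a variation $v$, let $\delta\dot x=f_x\delta x+f_uv$ with $\delta x(t_0)=0$. Define the self-adjoint operator $M(u)$ by
$$\langle v,M(u)v\rangle=\int_{t_0}^{t_f}\big(\delta x^\top g_{xx}\delta x+2v^\top g_{ux}\delta x+v^\top g_{uu}v\big)dt+\delta x(t_f)^\top(g_f)_{xx}\delta x(t_f).$$
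Define $H(u)$ in the same way, with $g$ replaced by the Hamiltonian $g+\lambda^\top f$, where $\lambda$ is the adjoint function of $u$. Thus $H(u)$ is the Hessian of $J$.

The SLQM subproblem has payoff $J(u)+\langle\nabla J(u),v\rangle+\frac12\langle v,M(u)v\rangle$. The SQQM subproblem has $H(u)$ in place of $M(u)$.

Throughout, $\kappa\ge2$. We call two bounded self-adjoint operators $(M,H)$, on a real Hilbert space with an orthogonal Blue–Red splitting, a *$\kappa$-pair* if
$$\langle Sv,Mv\rangle\ge\|v\|^2,\qquad\langle Sv,Hv\rangle\ge\|v\|^2\quad\text{for all }v,\qquad\|H-M\|\le\kappa.\tag{1}$$
The first two conditions express strong convexity in the Blue variable and strong concavity in the Red variable. They imply $\|M^{-1}\|\le1$. We put $E=H-M$ and $K=M^{-1}H$.

**Assumption 2** $(M(u^*),H(u^*))$ is a $\kappa$-pair.

The modulus one is only a scaling of $J$. Under Assumption 2, $u^*$ is a local saddle point. For $u$ near $u^*$, the SLQM subproblem has the unique saddle point $d(u)=-M(u)^{-1}\nabla J(u)$.

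An *extrapolation* is a sequence
$$u_j=u_0+\sum_{i<j}(\alpha_{ji}P_B+\beta_{ji}P_R)\,d(u_i),\qquad\alpha_{ji},\beta_{ji}\in\mathbf R.\tag{2}$$
Its coefficients are *common* if $\alpha_{ji}=\beta_{ji}$, and *separate* if they are unrestricted.

Let $N_{\rm sep}(\kappa)$ be the least $k$ with the following property. For every game satisfying Assumptions 1 and 2, and every $u_0$ in some game-dependent $\|\cdot\|_\infty$-neighborhood of $u^*$, some choice of coefficients gives
$$\|u_k-u^*\|\le\tfrac12\|u_0-u^*\|.$$
Define $N_{\rm com}(\kappa)$ likewise for common coefficients.

For upper bounds it suffices to treat a linear problem. A *scheme of cost $k$* is a fixed finite program which maps a tuple of vectors to a tuple of vectors. It may use real linear combinations, the projections $P_B,P_R$, and $k$ applications of $K$ to single vectors.

**Lemma 2.1** *Suppose that a scheme $Q$ of cost $k$ satisfies $\|I-QK\|\le\frac12$ for every $\kappa$-pair. Then $N_{\rm sep}(\kappa)\le2k+2$. Moreover, a fixed extrapolation, restarted every $k+1$ steps, converges locally at a linear rate in every game satisfying Assumption 2. If $Q$ uses no projections, the same conclusions hold for common coefficients.*

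**Proof:** Each of $M(u)$ and $H(u)$ is multiplication by a continuous matrix function, plus a bounded operator from $L^2$ into the continuous functions. Both parts depend continuously on $u$ in $\|\cdot\|_\infty$.

Test (1) on functions that concentrate at a time $t$. This shows that the two multiplier matrices at $u^*$ form a $\kappa$-pair for every $t$. Hence $M^{-1}$ and $K$ have the same two-part form. Since $\nabla J(u^*+e)=\int_0^1H(u^*+se)e\,ds$, we obtain
$$d(u^*+e)=-(K+o(1))e\qquad(\|e\|_\infty\to0),$$
where $o(1)$ holds in the operator norms for both $\|\cdot\|$ and $\|\cdot\|_\infty$.

Run $Q$ on the input $d(u_0)$, replacing each $Kz$ by $d(u_0)-d(u_0+z)$, and add the output to $u_0$. This is an extrapolation with $k+1$ subproblems, and its error is $(I-QK+o(1))(u_0-u^*)$. Two runs halve a small error.

Finally, $I-QK$ is multiplication by matrices of norm at most $\frac12$, plus an operator from $L^2$ into the continuous functions, of some norm $c_0$. It therefore contracts the norm $\|\cdot\|_\infty+4c_0\|\cdot\|$ by the factor $\frac34$. This gives local linear convergence. ∎

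## 3 Preliminaries for the complexity results

### 3.1 Construction of games

For a $\kappa$-pair and a vector $e$, let $\mathcal K_k(e)$ be the real span of the vectors
$$P_jK\cdots P_1Ke\qquad(1\le j\le k).$$
Here $P_i\in\{P_B,P_R\}$ in the separate case, and $P_i=I$ in the common case. We call the operators $P_jK\cdots P_1K$ *words*.

Our first lemma turns a family of matrices into a game that satisfies Assumption 1. The approximation needs care because the coefficients in (2) are unbounded.

**Lemma 3.1** *Let $(M(t),H(t))$, $0\le t\le1$, be a bounded measurable family of $\kappa$-pairs on $\mathbf R^p\oplus\mathbf R^p$, acting on $L^2$ by multiplication. Suppose that $\operatorname{dist}(e,\mathcal K_k(e))>\frac12\|e\|$ for some $e\in L^2$.*

*Then there is a smooth game with $p$ controls per player and $2p+2$ states which satisfies Assumptions 1 and 2 and which the SQQM solves in one step. It has starting points arbitrarily close to $u^*$ from which no extrapolation of the corresponding type halves the error within $k$ steps.*

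**Proof:** By a *filter game* we mean a game on an interval $[0,t_f]$ of the form
$$\dot\xi=\gamma(t)(u-\xi),\qquad\dot y=\tfrac12\xi^\top(H_0(t)-M_0(t))\xi,\qquad\xi(0)=0,\quad y(0)=0,$$
$$J(u)=\tfrac12\int_0^{t_f}\big(u^\top Su+\xi^\top(M_0(t)-S)\xi\big)dt+y(t_f).$$
Here $\gamma>0$ is smooth and nondecreasing, and $(M_0(t),H_0(t))$ is a smooth family of $\kappa$-pairs on $\mathbf R^p\oplus\mathbf R^p$. With time as an additional state, the game has $2p+2$ states and satisfies Assumption 1.

Write $\xi=\Phi u$. Integration by parts gives
$$\langle\xi,u\rangle-\|\xi\|^2=\int_0^{t_f}\frac1{2\gamma}\frac d{dt}|\xi|^2dt\ge0,$$
so $\|\Phi\|\le1$. Also $\Phi$ commutes with $S$. It follows that the operators of the game,
$$S+\Phi^*(M_0-S)\Phi\quad\text{and}\quad S+\Phi^*(H_0-S)\Phi,\tag{3}$$
form a $\kappa$-pair.

These operators do not depend on $u$, and $J$ is a quadratic form. Thus $u^*=0$, the SQQM ends in one step, and $d(u)=-Ku$ exactly. By induction, $u_j-u_0\in\mathcal K_k(u_0)$ for $j\le k$. By homogeneity, it suffices to find a filter game and a continuous $u_0$ with $\operatorname{dist}(u_0,\mathcal K_k(u_0))>\frac12\|u_0\|$.

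Among all filter games and all vectors $\bar e\in L^2$, choose one for which $\dim\mathcal K_k(\bar e)$ takes its largest value, say $r$. Let its interval be $[0,t_1]$. Form the direct sum of its pair (3) with the given pair, placed on $[t_1,t_1+1]$. Put $e_\infty=\epsilon\bar e\oplus e$. Projecting onto each summand shows that, for small $\epsilon>0$,
$$\dim\mathcal K_k(e_\infty)\ge r,\qquad\operatorname{dist}(e_\infty,\mathcal K_k(e_\infty))>\tfrac12\|e_\infty\|.$$

We now approximate this direct sum by filter games. On the added interval, take $\gamma=j$ for large $j$, and let $(M_0,H_0)$ be the given family. On that interval the filter is an approximate identity, plus the term $e^{-j(t-t_1)}\xi(t_1)$, which tends to zero in operator norm. Hence the operators (3) converge strongly to the direct sum as $j\to\infty$.

Next mollify $\gamma,M_0,H_0$. This preserves monotonicity of $\gamma$ and the convex conditions (1). For fixed $j$ it changes (3) arbitrarily little in norm, because the filter is compact and its kernel converges in $L^2$. We thus obtain a bounded sequence of pairs from filter games, with the same strong limit. Choose continuous vectors $e_j\to e_\infty$.

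Since $\|M^{-1}\|\le1$ for every $\kappa$-pair, each word applied to $e_j$ converges to that word applied to $e_\infty$. Select words that give a basis of $\mathcal K_k(e_\infty)$. For large $j$ they give at least $r$ independent vectors in $\mathcal K_k(e_j)$. By maximality of $r$, these vectors form a basis. The distances therefore converge, and we may take $u_0=e_j$ for large $j$. ∎

**Lemma 3.2** *Let $K(\zeta)$ be a complex matrix function such that $\zeta K(\zeta)$ is bounded and analytic in the unit disc. Suppose that $K(\rho)$ is singular for some $0<\rho<1$. Suppose also that the boundary values of $K$ equal $M^{-1}H$ for a bounded measurable family of $\kappa$-pairs on the underlying real space. Then some nonzero $e$ in $L^2$ of the circle satisfies*
$$\operatorname{dist}(e,\mathcal K_k(e))\ge\rho^k\|e\|\qquad(k\ge0)$$
*in the common case. If $P_B,P_R$ are complex linear, this also holds in the separate case. In particular, the distance exceeds $\frac12\|e\|$ whenever $k<1/(2(1-\rho))$.*

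**Proof:** Choose $v\ne0$ with $K(\rho)v=0$, and put $e=v/(\zeta-\rho)$. Let $\mathcal V_k$ consist of the $L^2$ functions whose Fourier coefficients of index below $-k$ vanish.

We have $K\mathcal V_k\subset\mathcal V_{k+1}$. We also have $Ke\in\mathcal V_1$, since the pole at $\rho$ cancels. Constant complex linear projections preserve $\mathcal V_k$. Hence $\mathcal K_k(e)\subset\mathcal V_k$.

On the circle $e=v\sum_{j\ge1}\rho^{j-1}\zeta^{-j}$, and its distance from $\mathcal V_k$ is $\rho^k\|e\|$. The last assertion follows from $\rho^k\ge1-k(1-\rho)$. ∎

To use Lemma 3.2 in the separate case, we need a single complex linear splitting that serves on both sides of a narrow sector. The next lemma provides one.

**Lemma 3.3** *Let $q\ge1$ be an integer, and let $S$ exchange the summands of $\mathbf C^q\oplus\mathbf C^q$. There is a unitary matrix $U$, whose eigenvalues are the $2q$-th roots of unity, with the following property. For each of $\omega=e^{\pm i\pi/(2q)}$ there are Hermitian matrices $G_0,G_1$ such that*
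$$G_1=\omega G_0U,\qquad\operatorname{Re}\langle Sz,G_\nu z\rangle\ge|z|^2,\qquad\|G_\nu\|\le288^q\qquad(\nu=0,1).$$

**Proof:** Define $\Gamma_\theta$ on $\mathbf C^q$ by $\Gamma_\theta e_l=e_{l+1}$ for $0\le l<q-1$, and $\Gamma_\theta e_{q-1}=\theta e_0$. Take $U=\Gamma_1\oplus\Gamma_{-1}$.

Fix $\omega$, and let $\theta=\omega^q=\pm i$. Let $D$ act as $\operatorname{diag}(\omega^l)$ on both summands. It is unitary, it commutes with $S$, and
$$D^{-1}(\omega U)D=\Gamma_\theta\oplus\Gamma_{-\theta}.$$

For $0\le j<q$, put
$$m_j=\frac1{j+1}-\frac\theta{j+q+1},\qquad m_{j+q}=\theta m_j.$$
Then $\operatorname{Re}m_j=1/(j+1)$ for $0\le j<2q$. The complex symmetric matrices $B_\nu=(m_{j+l+\nu})_{0\le j,l<q}$ satisfy $B_1=B_0\Gamma_\theta$. Taking complex conjugates gives $B_1^*=B_0^*\Gamma_{-\theta}$. Therefore the Hermitian matrices
$$G_\nu=144^q\,D\begin{bmatrix}0&B_\nu^*\\B_\nu&0\end{bmatrix}D^{-1}$$
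satisfy $G_1=\omega G_0U$. The norm bound follows from $\|B_\nu\|\le2q\le2^q$.

It remains to show that $\operatorname{Re}(x^*B_\nu x)\ge144^{-q}|x|^2$. With $x(s)=\sum_lx_ls^l$, we have
$$\operatorname{Re}(x^*B_\nu x)=\int_0^1s^\nu|x(s)|^2ds\ge\int_0^1|s^\nu x(s)|^2ds.$$
Let $L_j$ be the Legendre polynomial of degree $j$. The polynomials $\sqrt{2j+1}\,L_j(2s-1)$ are orthonormal on $[0,1]$. The absolute values of their coefficients sum to $\sqrt{2j+1}\,L_j(3)\le\sqrt{2j+1}\,6^j$.

By the Cauchy–Schwarz inequality, the coefficient vector of a polynomial of degree at most $q$ has norm at most $(q+1)6^q\le12^q$ times its $L^2(0,1)$ norm. Applying this to $s^\nu x(s)$ completes the proof. ∎

### 3.2 Construction of schemes

We wish to invert $K$. The operators $I+w(K-I)$, $0\le w\le1$, join $I$ to $K$. We enlarge this family by replacing $w$ with a matrix for Blue and with its transpose for Red.

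For a complex $b\times b$ matrix $W$, define on $b$-tuples of complexified vectors
$$\widehat W=P_B\otimes W+P_R\otimes W^\top,\qquad A(W)=I+((K-I)\otimes I)\widehat W.$$
For real $W$, let $c(W)$ be $b$ plus the least cost of a scheme $Q$ with $\|I-QA(W)\|\le\frac12$ for all $\kappa$-pairs. If there is no such scheme, put $c(W)=\infty$.

The zero matrix has $c=b$, and $c$ is invariant under real orthogonal similarity. Running a scheme twice, or padding its input with zeros and discarding outputs, gives
$$c(W\oplus W)\le2c(W),\qquad c(W_1)\le c(W_1\oplus W_2).\tag{4}$$
Since $A(1)=K$, our aim is to bound $c(1)$.

Put $\Omega_\eta=\{\tau\in\mathbf C:\operatorname{dist}(\tau,[0,1])<\eta\}$. The next lemma truncates a power series after a conformal change of variable, as in [4]. The logarithmic map is taken from Barvinok's interpolation method [2].

**Lemma 3.4** *Let $0<\eta\le1$ and $\Lambda\ge2$. Let $W(\tau)$ be analytic in $\Omega_\eta$ and real for real $\tau$. Suppose that $\|A(W(\tau))^{\pm1}\|\le\Lambda$ on $\Omega_\eta$ for all $\kappa$-pairs. Then*
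$$c(W(1))\le Ce^{\pi/(2\eta)}(\eta^{-1}+\log\Lambda)(\log\Lambda)\,c(W(0)).$$

**Proof:** Put $h=2\eta/\pi$ and define $\rho\in(0,1)$ by $1-\rho^2=e^{-1/h}$. The function $\psi(\zeta)=-h\log(1-\rho\zeta)$ has $\psi(0)=0$ and $\psi(\rho)=1$.

We check that $\psi$ maps the unit disc into $\Omega_\eta$. Always $|\operatorname{Im}\psi|<\eta$. If $\operatorname{Re}\psi\notin[0,1]$, then $z=1-\rho\zeta$ satisfies $1<|z|<2$ or $1-\rho<|z|<1-\rho^2$. In both cases $|z-1|<\rho$ implies $\cos\arg z>\frac12$. Hence
$$\operatorname{dist}(\psi,[0,1])\le h\sqrt{\log^22+\pi^2/9}<\eta.$$

Write $A_\zeta=A(W(\psi(\zeta)))$. Take a scheme that attains $c(W(0))$, and apply $O(\log\Lambda)$ steps of iterative refinement. This gives a scheme $Q$, of cost $O(\log\Lambda)\,c(W(0))$, for which $R=I-QA_0$ has norm at most $1/(16\Lambda^2)$. Then $\|(QA_\zeta)^{\pm1}\|\le2\Lambda^2$. Consequently
$$F(\zeta):=I+Q(A_\zeta-A_0)=QA_\zeta+R$$
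satisfies $\|F(\zeta)^{-1}\|\le4\Lambda^2$ and $\|I-F(\rho)^{-1}QA_\rho\|\le\frac14$.

Let $F_k$ be the sum of the first $k$ Taylor terms of $F(\zeta)^{-1}$, evaluated at $\rho$. Cauchy's estimates give
$$\|I-F_kQA_\rho\|\le\tfrac14+\frac{8\Lambda^4\rho^k}{1-\rho}.$$
Since $(1-\rho)^{-1}\le2e^{\pi/(2\eta)}$, the right side is at most $\frac12$ for some $k\le Ce^{\pi/(2\eta)}(\eta^{-1}+\log\Lambda)$.

Finally, $W(\psi(\zeta))=\sum_iW_i\zeta^i$ has real coefficients. We can compute $F_kQv=\sum_{j<k}\rho^jy_j$ from
$$y_0=Qv,\qquad y_j=-Q((K-I)\otimes I)\sum_{i=1}^j\widehat W_iy_{j-i}.$$
Each term uses $Q$ once and $K$ at most $b$ further times. ∎

For $0\le w\le1$, put $\ell(w)=\kappa^{-1}+\min(w,1-w)$. Note that $\kappa^{-1}\le\ell(w)\le1$.

**Lemma 3.5** *Let $0\le w\le1$, and let complex matrices $T,Z$ satisfy*
$$\|T\|\le\frac{\ell(w)}5,\qquad\|Z-I\|\le\frac14,\qquad\|ZT^\top-T^*Z\|\le\frac1{2\kappa}.$$
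*Then $\|A(wI+T)^{\pm1}\|\le7\kappa$ for every $\kappa$-pair.*

**Proof:** Write $\ell=\ell(w)$, $W=wI+T$, $M_t=M+tE$ and $D_t=P_BM_tP_B-P_RM_tP_R$. The operator $D_t$ is affine in $t$, is at least $I$ for $t\in[0,1]$, and has slope $\dot D$ of norm at most $\kappa$. Thus $D_{w\pm\ell}\ge0$, that is,
$$-D_w\le\ell\dot D\le D_w.\tag{5}$$

Put
$$\mathcal B=(M\otimes I)A(W)=M_w\otimes I+(E\otimes I)\widehat T,\qquad\mathcal Z=P_B\otimes Z-P_R\otimes Z^*.$$
For $v=(v_B,v_R)$, let $\mathcal D=\langle v,(D_w\otimes I)v\rangle\ge\|v\|^2$. We split $\operatorname{Re}\langle v,\mathcal Z\mathcal Bv\rangle$ into three parts.

- The off-diagonal blocks of $M_w$ cancel, and its diagonal blocks contribute at least $\frac34\mathcal D$.
- By (5), the diagonal blocks of $E$ contribute at most $\ell^{-1}\|Z\|\|T\|\mathcal D\le\frac14\mathcal D$ in absolute value.
- The off-diagonal blocks of $E$ contribute $\operatorname{Re}\langle v_B,(P_BEP_R\otimes(ZT^\top-T^*Z))v_R\rangle$. This is at most $\frac14\|v\|^2$ in absolute value.

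Hence $\operatorname{Re}\langle v,\mathcal Z\mathcal Bv\rangle\ge\frac14\|v\|^2$, and the Lax–Milgram lemma gives $\|\mathcal B^{-1}\|\le5$. The conclusion follows from $\|W\|\le\frac65$, $\|K-I\|\le\kappa$ and
$$A(W)^{-1}=I-\mathcal B^{-1}(E\otimes I)\widehat W.\qquad∎$$

**Proposition 3.6** *Let $0\le w\le1$, and let $T_0,T_1$ be real matrices of norm at most $\ell(w)/10$. Suppose that either*

*(a) $\|T_1-T_0\|\le1/(20\kappa)$, or*

*(b) $T_1=Y^{-1}T_0Y$ for a real matrix $Y$ with $\|Y\|\|Y^{-1}\|\le\kappa^{12}$.*

*Then $c(wI+T_1)\le\kappa^Cc(wI+T_0)$.*

**Proof:** In each case we give a path $T(\tau)$ from $T_0$ to $T_1$ which satisfies the hypotheses of Lemma 3.5 on $\Omega_\eta$. Lemma 3.4, with $\Lambda=7\kappa$, then gives the result.

In case (a), take $T(\tau)=T_0+\tau(T_1-T_0)$, $\eta=1$ and $Z=I$. Then $\|T(\tau)\|\le\ell(w)/10+1/(10\kappa)\le\ell(w)/5$, and $\|T(\tau)^\top-T(\tau)^*\|\le1/(10\kappa)$.

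In case (b), use the singular value decomposition, orthogonal invariance and a rescaling of $Y$. We may then assume that $Y=e^L$, where $L$ is diagonal and $0\le L\le12\log\kappa$. Take
$$T(\tau)=e^{-\tau L}T_0e^{\tau L},\qquad Z=e^{(\bar\tau-\tau)L},\qquad\eta=\frac1{96\log\kappa}.$$
Then $ZT(\tau)^\top=T(\tau)^*Z$, and $\|Z-I\|\le\frac14$ on $\Omega_\eta$.

The norm of $T(\tau)$ depends only on $\operatorname{Re}\tau$. By the three-lines theorem, it is at most $\ell(w)/10$ for $0\le\operatorname{Re}\tau\le1$. It is therefore at most $e^{1/8}\ell(w)/10\le\ell(w)/5$ on $\Omega_\eta$. Finally, $e^{\pi/(2\eta)}=\kappa^{48\pi}$. ∎

## 4 Local complexity of the extrapolated SLQM

We first prove the lower bound for separate coefficients, and then the upper bound of the same form. We finish with common coefficients.

**Theorem 4.1 (Superpolynomial lower bound)** *Let $q$ be an integer with $1\le q\le\frac1{12}\log\kappa$. There is a smooth game with $2q$ controls per player and $4q+2$ states which satisfies Assumptions 1 and 2 and which the SQQM solves in one step. From certain starting points arbitrarily close to $u^*$, every extrapolation (2) needs at least $\kappa^q/4$ subproblems to halve the error. In particular, for $\kappa\ge e^{12}$,*
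$$N_{\rm sep}(\kappa)\ge\tfrac14\kappa^{\lfloor(\log\kappa)/12\rfloor}.$$

**Proof:** Take $S$ and $U$ from Lemma 3.3. The projections $(I\pm S)/2$ are complex linear, and each has real rank $2q$. Put $\varepsilon=\kappa^{-1/2}$ and
$$\sigma(\zeta)=\frac1\varepsilon\Big(\frac{1-\zeta}{1+\zeta}\Big)^{1/q},\qquad K(\zeta)=(I+\varepsilon\sigma U)^{-1}(\varepsilon I+\sigma U).$$

The function $\sigma$ maps the disc conformally onto the sector $|\arg\sigma|<\pi/(2q)$. The only $2q$-th root of unity in the closed sector is $1$. Hence $K$ has only a simple pole, at $\sigma=1/\varepsilon$, that is, at $\zeta=0$. Also $K$ stays bounded as $\sigma\to\infty$. Thus $\zeta K(\zeta)$ is bounded and analytic.

Since $-1$ is an eigenvalue of $U$, the matrix $K$ is singular at $\sigma=\varepsilon$. This corresponds to $\zeta=\rho$, where
$$\frac{1-\rho}{1+\rho}=\varepsilon^{2q}=\kappa^{-q}.$$

On the circle, except at $\pm1$, we have $\sigma=r\omega$ with $r>0$ and $\omega=e^{\pm i\pi/(2q)}$. Using the corresponding matrices $G_0,G_1$, put
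$$M=\frac{G_0+\varepsilon rG_1}{\varepsilon(1+r)},\qquad H=\frac{\varepsilon G_0+rG_1}{\varepsilon(1+r)}.$$
These matrices are Hermitian and uniformly bounded, and $M^{-1}H=K$. In each of them, the weights of $G_0$ and $G_1$ are positive and sum to at least one. Moreover,
$$\|H-M\|\le288^q/\varepsilon\le e^{6q}\kappa^{1/2}\le\kappa.$$
So $(M,H)$ is a $\kappa$-pair for the real part of the inner product. Since $1/(2(1-\rho))\ge\kappa^q/4$, Lemmas 3.2 and 3.1 give the result. ∎

The upper bound exploits the familiar sensitivity of Jordan blocks [12]. Direct use of Proposition 3.6(a) moves a scalar $w$ by only $O(1/\kappa)$. For a Jordan block of order $O(\log\kappa)$, a perturbation of the same size can move half of the eigenvalues by a fixed fraction of $\ell(w)$.

**Theorem 4.2 (Quasi-polynomial upper bound)** *For all $\kappa\ge2$,*
$$N_{\rm sep}(\kappa)\le\kappa^{C\log\kappa}.$$
*This bound is attained with coefficients that depend only on $\kappa$. When restarted, this extrapolation converges locally at a linear rate in every game satisfying Assumption 2.*

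**Proof:** Put $n=\lceil\log_2\kappa\rceil$, so that $\kappa\le2^n\le\kappa^2$. Let $\mathsf J_n$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. Define
$$s(w)=\frac{\ell(w)}{40},\qquad W_w=wI+s(w)\mathsf J_n,\qquad w_+=\min\Big(1,\,w+\frac{s(w)}{16}\Big).$$
We claim that
$$c(W_{w_+})\le\kappa^Cc(W_w)\qquad(0\le w<1).\tag{6}$$

Write $s=s(w)$, $s_+=s(w_+)$ and $a=(w_+-w)/s$. Then
$$\frac1{40\kappa}\le s\le\frac1{40},\qquad0<a\le\frac1{16},\qquad|s_+-s|\le\frac s{640}.$$
By (4), we may start from $wI+T$ with $T=s(\mathsf J_n\oplus\mathsf J_n)$, at the price of a factor two. We change $T$ five times by Proposition 3.6. Every matrix $T$ below has norm at most $3s\le\ell(w)/10$.

*Step 1.* By (a), insert $1/(40\kappa)$ in the superdiagonal position between the two blocks.

*Step 2.* By (b), pass to $s\mathsf J_{2n}$. This takes a diagonal similarity with condition number $40\kappa s\le\kappa$.

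*Step 3.* Define the $2n\times n$ matrix $V$ by
$$V_{ij}=\binom ij a^{i-j}\qquad(0\le i<2n,\ 0\le j<n).$$
The inverse of its upper square block is obtained by replacing $a$ with $-a$. Summing absolute values of entries shows that $\|V\|\le4^n$, and that $V$ has a left inverse of norm at most $2^n$.

By Pascal's identity, $V(aI+\mathsf J_n)-\mathsf J_{2n}V$ vanishes except in its last row. That row has entries $\binom{2n}ja^{2n-j}$, so its norm is at most $4^na^n\le4^{-n}$. Multiplying by the left inverse, we obtain a real matrix $\Delta$ with
$$(\mathsf J_{2n}+\Delta)V=V(aI+\mathsf J_n),\qquad\|\Delta\|\le2^{-n}\le1/\kappa.$$
By (a), pass to $T=s(\mathsf J_{2n}+\Delta)$, which has norm at most $2s$.

*Step 4.* Let the columns of $V_\perp$ be an orthonormal basis of the orthogonal complement of the range of $V$. Put
$$D=\operatorname{diag}\big((s_+/s)^j\big)_{0\le j<n},\qquad Y=[\,VD\ \ \ 8^{-n}V_\perp\,].$$
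The singular values of $VD$ lie in $[4^{-n},8^n]$. Hence $Y$ has condition number at most $64^n\le\kappa^{12}$. By (b), pass to
$$Y^{-1}TY=\begin{bmatrix}saI+s_+\mathsf J_n&R\\0&V_\perp^\top TV_\perp\end{bmatrix}.$$
Each diagonal block has norm at most $2s$, and
$$\|R\|\le4^n\cdot2s\cdot8^{-n}\le\min\big(s,\,1/(20\kappa)\big).$$

*Step 5.* By (a), delete $R$.

After adding $wI$, the first diagonal block is $W_{w_+}$. Thus (4) proves (6).

We now iterate $w\mapsto w_+$ from $w=0$. While $w\le\frac12$, each step multiplies $w+1/\kappa$ by $1+\frac1{640}$. Afterwards, each step except possibly the last multiplies $1-w+1/\kappa$ by $1-\frac1{640}$. Hence $w=1$ is reached in $O(\log\kappa)$ steps.

At both ends $s=1/(40\kappa)$. Proposition 3.6(a) and (4) therefore give
$$c(W_0)\le\kappa^Cn,\qquad c(1)\le c(I_n)\le\kappa^Cc(W_1).$$
Together with (6), this yields $c(1)\le\kappa^{C\log\kappa}$. Lemma 2.1 completes the proof. ∎

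**Theorem 4.3 (Common coefficients)** *For all $\kappa\ge2$,*
$$\tfrac14e^{\pi\kappa/2}\le N_{\rm com}(\kappa)\le C\kappa(\log\kappa)\,e^{\pi\kappa/2}.$$
*The lower bound holds for a smooth game with four states and one scalar control per player, which the SQQM solves in one step.*

**Proof:** For the upper bound, take the scalar path $W(\tau)=\tau$ and $\eta=1/(\kappa+1)$. For $\tau\in\Omega_\eta$, conditions (1) give
$$\operatorname{Re}\langle Sv,(M+\tau E)v\rangle\ge\frac{\|v\|^2}{\kappa+1}.$$
Since $A(\tau)^{-1}=I-\tau(M+\tau E)^{-1}E$, Lemma 3.4 applies with $\Lambda=4\kappa^2$. Starting from $Q=I$, the scheme constructed in its proof uses no projections. Lemma 2.1 gives the upper bound.

For the lower bound, let $\psi$ map the disc conformally onto $\Omega_{1/\kappa}$, with $\psi(0)=0$ and $\psi(\rho)=1$ for some $\rho\in(0,1)$. It extends continuously to the circle. The function $\tanh(\pi\kappa\psi/4)$ maps the disc into itself, so the Schwarz lemma gives $\rho\ge\tanh(\pi\kappa/4)$. Hence $1-\rho\le2e^{-\pi\kappa/2}$.

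Put $K=1-1/\psi$. Then $\zeta K$ is bounded and analytic, and $K(\rho)=0$. On the circle, write $\psi=t+\nu/\kappa$, where $t$ is the nearest point of $[0,1]$ and $|\nu|=1$. We have $t\operatorname{Re}\nu\ge0$ and $(1-t)\operatorname{Re}\nu\le0$. Therefore the numbers
$$m=\kappa\bar\nu\psi=1+\kappa t\bar\nu,\qquad h=\kappa\bar\nu(\psi-1)=1-\kappa(1-t)\bar\nu$$
have real parts at least one, and $|h-m|=\kappa$.

Identify $(u^B,u^R)$ with $z=u^B+iu^R$. The real linear maps $Mz=\overline{mz}$ and $Hz=\overline{hz}$ form a $\kappa$-pair, and $M^{-1}H$ is multiplication by $h/m=K$. Lemmas 3.2 and 3.1, with $p=1$, give the lower bound. ∎

**Remark 4.4 (Scope)** Theorems 4.1 and 4.2 determine $\log N_{\rm sep}(\kappa)$ up to a constant factor. We have not determined that constant, and the scheme of Theorem 4.2 is not meant for practical use. The lower bounds apply to iterations of the form (2). They do not cover methods that regularize the subproblem or add other search directions. Lemma 3.1 bounds the dimensions of the examples, but not their horizons or the size of their coefficients and derivatives.
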